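# A Short Proof of the Noisy Optimization Lower Bound Under Locality Assumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decock and Teytaud proved that if all search points of an algorithm approach the optimum at rate $n^{-\alpha}$, on Bernoulli objective functions of flatness $\beta$, then $\alpha\le 1/\beta$. We prove this in a few lines by expanding a finite product. The proof covers every noise level and every positive success probability. A variant gives $\alpha\le 1/(2\beta)$ for large noise, which closes the gap between exponents left in their paper.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Noisy optimization; lower bounds; local sampling

## 1. INTRODUCTION

In noisy optimization, each evaluation returns a random value, and one looks for the point at which its expectation is smallest. Evaluations close to that point are almost pure noise. An algorithm whose search points converge too quickly therefore never learns where they should converge. Decock and Teytaud [1, Theorem 1] turned this observation into a bound on the convergence rate, and this paper gives a simpler proof of their theorem.

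Section 1.1 fixes the setting and Section 1.2 reviews earlier arguments. Section 2 contains the only lemma, and Section 3 the theorems. No result from the literature is used in the proofs.

### 1.1 Framework

The setting is that of [1]. Fix $d\ge1$, $\beta>0$ and $0<\gamma\le1$, and let $D=[0,1]^d$. When the optimum is $a\in D$, an evaluation at $x\in D$ returns $1$ with probability

$$
p_a(x)=1-\gamma+\gamma\left(\frac{\|x-a\|}{\sqrt d}\right)^{\beta}, \tag{1}
$$

and returns $0$ otherwise. The case $\gamma=1$ is called *small noise*, and the case $\gamma<1$ *large noise*.

An algorithm chooses its $i$-th search point $x_i\in D$ as a measurable function of a random seed $\omega'$ and of the earlier answers $y_1,\dots,y_{i-1}$. (These also determine the earlier search points.) It then receives the answer $y_i\in\{0,1\}$, drawn according to Eq. 1 with fresh, independent noise. The algorithm may know every parameter except $a$.

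The *locality assumption* is that, for some constants $C>0$, $\alpha>0$ and $s>0$,

$$
\forall a\in D,\ \forall n\ge1,\qquad
\Pr\nolimits_a\left(\forall i\le n,\ \|x_i-a\|\le C\,i^{-\alpha}\right)\ge s. \tag{2}
$$

Here $\Pr_a$ is the probability over the seed and the noise when the optimum is $a$.

Theorem 1 of [1] deduces $\alpha\le1/\beta$ from this assumption when $0<\gamma<1$, $C=C(d)$ and $s=1-\delta/2>1/2$. Its hypothesis can also be read with the quantifier over $a$ inside the probability. That reading implies Eq. 2, so both readings are covered below.

### 1.2 Earlier proofs and information theory

The only earlier proof that we know for this model is the original one. It runs the algorithm on all objective functions with the same noise, and then has four steps:

- bound the number of reachable search points by $2^N$, where $N$ counts the noise variables falling in certain short intervals;
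- bound the mean and variance of $N$;
- apply Chebyshev's inequality;
- draw the optimum from a large separated set, and bound the success probability by conditioning on the number of reachable points.

We keep three ideas from [1]: the bound on $p_a(x_i)$ in Eq. 4 below, the use of separated optima, and the role of the series $\sum i^{-\alpha\beta}$.

Related bounds are known in other models. Pearlmutter [3] used the Cramér–Rao inequality to obtain the exponent $1/4$ for unbiased procedures on a noisy quadratic. Raginsky and Rakhlin [4] treated algorithms whose search points converge in mean, including an active learning problem with binary answers, by Fano's inequality and mutual information estimates. Astete-Morales, Cauwet and Teytaud [5] showed that, under additive noise, a wide family of evolution strategies without large mutations cannot improve on the simple regret exponent $1/2$. These works anticipate the exponent of our Theorem 2.

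Our argument bounds the likelihood of a sequence of answers by a weight that does not depend on the optimum, and then sums the weights. The principle is classical in multiple testing (see e.g. [6]). It underlies the Shtarkov sum [7] and maximal leakage [8], whose behavior under adaptive composition is studied in [9]. The observation made here is that the weights need to dominate the likelihood only on runs that stay local, and on those runs a product of explicit weights does so.

## 2. MODEL AND LEMMA

Fix the seed $\omega'$. A word $y\in\{0,1\}^n$ of answers then determines the search points $x_1,\dots,x_n$, regardless of the optimum. When the optimum is $a$, this word has probability

$$
P_a(y)=\prod_{i:\,y_i=1}p_a(x_i)\prod_{i:\,y_i=0}\bigl(1-p_a(x_i)\bigr). \tag{3}
$$

Let $L_n(a)$ be the set of words for which $\|x_i-a\|\le Ci^{-\alpha}$ for all $i\le n$. Eq. 2 says that $\mathbb E_{\omega'}P_a(L_n(a))\ge s$. By Eq. 1, every word in $L_n(a)$ satisfies, for all $i\le n$,

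$$
1-\gamma\le p_a(x_i)\le 1-\gamma+\varepsilon_i,
\qquad\text{where }\ \varepsilon_i=\gamma\,(C/\sqrt d)^{\beta}\,i^{-\alpha\beta}. \tag{4}
$$

**LEMMA 1.** *Let $R\subset D$ be a finite set whose points are more than $2Cn^{-\alpha}$ apart. For every seed, the sets $L_n(a)$, $a\in R$, are disjoint, and*

$$
\sum_{a\in R}P_a(L_n(a))\le\prod_{i=1}^n(1+\varepsilon_i).
$$

**PROOF.** The sets are disjoint because $x_n$ cannot be within $Cn^{-\alpha}$ of two points of $R$. Put $w_i(0)=\gamma$ and $w_i(1)=1-\gamma+\varepsilon_i$. For $y\in L_n(a)$, Eq. 4 shows that the factor of index $i$ in Eq. 3 is at most $w_i(y_i)$. Each word occurs at most once on the left below, so

$$
\sum_{a\in R}\ \sum_{y\in L_n(a)}P_a(y)
\ \le\sum_{y\in\{0,1\}^n}\prod_{i=1}^n w_i(y_i)
=\prod_{i=1}^n\bigl(w_i(0)+w_i(1)\bigr)
=\prod_{i=1}^n(1+\varepsilon_i).\qquad\square
$$

## 3. MAIN RESULTS

**THEOREM 1.** *Let $d\ge1$, $\beta>0$ and $0<\gamma\le1$. If an algorithm, randomized or not, satisfies the locality assumption (Eq. 2), then $\alpha\le1/\beta$.*

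**PROOF.** Take any $k$ distinct points of $D$, and take $n$ so large that they are more than $2Cn^{-\alpha}$ apart. Averaging Lemma 1 over the seed gives

$$
ks\le\prod_{i=1}^n(1+\varepsilon_i)\le\exp\Bigl(\sum_{i=1}^{\infty}\varepsilon_i\Bigr).
$$

Since $k$ is arbitrary, $\sum\varepsilon_i$ diverges. Hence $\alpha\beta\le1$. $\square$

This completes the proof of the theorem of [1].

For large noise, squaring the likelihoods improves the exponent. The Cauchy–Schwarz step below is the standard $\chi^2$ form of Fano's argument [10, 11], restricted to the words in $L_n(a)$.

**THEOREM 2.** *Under the hypotheses of Theorem 1, if $\gamma<1$ then $\alpha\le1/(2\beta)$.*

**PROOF.** Fix the seed. Let $Q(y)$ be the probability of the word $y$ when its letters are independent and equal to $1$ with probability $1-\gamma$. Define

$$
S_n(a)=\sum_{y\in L_n(a)}\frac{P_a(y)^2}{Q(y)},
\qquad
M_n=\prod_{i=1}^n\left(1+\frac{\varepsilon_i^2}{\gamma(1-\gamma)}\right).
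$$

We first show by induction that $S_n(a)\le M_n$. Both sides equal $1$ for $n=0$. A word $u$ of length $n-1$ already determines $x_1,\dots,x_n$, so $L_n(a)$ contains either both of its extensions $u0,u1$ or neither. If it contains both, then $u\in L_{n-1}(a)$, and $p_a(x_n)=1-\gamma+t$ with $0\le t\le\varepsilon_n$. The two extensions together contribute to $S_n(a)$ the quantity $P_a(u)^2/Q(u)$ multiplied by

$$
\frac{(1-\gamma+t)^2}{1-\gamma}+\frac{(\gamma-t)^2}{\gamma}
=1+\frac{t^2}{\gamma(1-\gamma)}
\le1+\frac{\varepsilon_n^2}{\gamma(1-\gamma)}.
$$

Summing over $u$ completes the induction.

Now take a set $R$ of $k$ points and an integer $n$ as in the proof of Theorem 1. The sets $L_n(a)$, $a\in R$, are disjoint, so the Cauchy–Schwarz inequality gives

$$
\sum_{a\in R}P_a(L_n(a))
\le\Bigl(\sum_{a\in R}Q(L_n(a))\Bigr)^{1/2}\Bigl(\sum_{a\in R}S_n(a)\Bigr)^{1/2}
\le\sqrt{kM_n}.
$$

Averaging over the seed gives $ks\le\sqrt{kM_n}$, and therefore

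$$
ks^2\le M_n\le\exp\Bigl(\frac{1}{\gamma(1-\gamma)}\sum_{i=1}^\infty\varepsilon_i^2\Bigr).
$$

Since $k$ is arbitrary, $\sum\varepsilon_i^2$ diverges. Hence $2\alpha\beta\le1$. $\square$

## 4. CONCLUSION

The bound $\alpha\le1/\beta$ follows from one sum over binary words. It needs no coupling of runs, deviation inequality or information-theoretic inequality. The resulting statement also includes $\gamma=1$, which is discussed in [1] but lies outside the hypotheses of the theorem there, and it allows any success probability $s>0$.

Table 1 compares the bounds with the rates of the racing algorithm R-EDA [2]. The exponents now agree in both noise regimes.

| Noise | Exponent of R-EDA | Bound reported in [1] | Bound proved here |
|---|---|---|---|
| small ($\gamma=1$) | $1/\beta$ | $\alpha\le1/\beta$ | $\alpha\le1/\beta$ |
| large ($\gamma<1$) | $1/(2\beta)$ | $\alpha\le1/\beta$ | $\alpha\le1/(2\beta)$ |

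*Table 1: Convergence exponents. The last two columns assume locality. The R-EDA rates hold up to logarithmic factors. They are quoted from Table 1 of [1], which lists $\beta=1,2,4$, and are not reproved here.*

### Further work

The theorems do not decide whether Eq. 2 can hold at the critical exponents themselves, with no logarithmic correction. The best dependence on the dimension is also not determined here. Lemma 1 holds for each finite $n$ and can be applied to a grid of $D$, so it may be useful for the second question.
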